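# Anchored Adaptive Metropolis: Exact Reuse of Support Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sticky and adaptive rejection Metropolis samplers discard their support points at every Gibbs sweep, because carrying them over can bias the chain. We show that such a memory can follow the chain indefinitely while every target stays exactly invariant. The construction applies to samplers whose moves are localized by an additive random window in an abelian group, including random walk Metropolis. It accepts any adaptation rule that builds a memory at cost $n$ and transports it at a cost linear in the distance. For windows of bounded mean length, the stationary cost of adaptation per iteration falls from $n$ to $O(\log n)$, and to $O(1)$ in any dimension for i.i.d. centred Gaussian windows. The logarithm is necessary for schemes that treat the adaptation as a black box. When a transported memory yields the same kernel as a new one, the chain has the law of the sampler that restarts. When it yields a reversible kernel of comparable quality, a randomized variant has comparable autocorrelation times, up to an additive constant. For a class of multimodal conditionals with moving modes, we obtain mode changes at bounded cost where restarts need order $n$ evaluations. Reuse is not always possible. On a random thin convex body of length $2R$ in $\mathbb R^d$, a sampler that is exact for all targets and has budget $R^{(d-1)/8}$ must, with high probability, make order $d\log R$ evaluations near each distant state it visits.

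**Keywords:** Adaptive Markov chain Monte Carlo, Auxiliary variables, Metropolis within Gibbs, Query complexity, Sticky proposals.

## 1 Introduction

The efficiency of a Markov chain Monte Carlo algorithm depends on how well its proposal fits the target, and adaptive algorithms learn this fit while they run. Their general theory (Haario et al., 2001; Roberts and Rosenthal, 2007) is asymptotic and asks the adaptation to die out. The guarantees for samplers that accumulate an approximation of the target (Conrad et al., 2016) are asymptotic as well. Neither covers a small memory that must keep changing because the right proposal depends on where the chain is.

Gibbs sampling is the standard example. Adaptive rejection Metropolis sampling (Gilks et al., 1995) and the sticky algorithms of Martino et al. (2013) approximate a full conditional from a set of support points. The sticky algorithms use a principle of Holden et al. (2009): if one learns only from the points that an independence sampler discards, the target is invariant at every iteration. This protection ends when the conditional changes, since the old support set then carries information about the current state. Gilks et al. (1997) and Martino et al. (2013, Section 5) therefore require a restart, and the modes of a difficult conditional have to be found again at every sweep.

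The same restriction appears elsewhere. Exact schemes for local tuning recompute their parameters at each iteration (Biron-Lattes et al., 2024; Bou-Rabee et al., 2024). Other exact schemes learn from a pilot run or from other members of a population (Gilks et al., 1994). In equilibrium such a memory is independent of the state, so it cannot follow the chain.

We show that the restart at every iteration is unnecessary for a broad class of samplers, namely those whose moves are localized by an additive random window. Suppose that a memory costs $n$ to build and can be transported at a cost linear in the distance. Our anchored sampler is exactly invariant for every target and every such rule. In stationarity it spends $O(\log n)$ per iteration on adaptation if the windows have bounded mean length, and $O(1)$ if they are also i.i.d. centred Gaussian. The constants do not depend on the target or the dimension. If transport preserves the kernel, the law of the chain is unchanged. If it preserves only a lower bound on the Dirichlet form of a reversible kernel, a second algorithm controls the asymptotic variance.

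The idea is to apply the sticky principle to increments rather than points. Draw the increments of the next $j$ iterations in advance. The sum of the current position, the unused increments and the discarded increments is then constant over these iterations, whichever moves are accepted. We call this sum an anchor. All $j$ iterations can share a memory located there without bias. In the Gaussian case the anchors of nested blocks are about $\sqrt j$ apart and last for $j$ iterations, so the transport costs are summable over dyadic scales.

Our second contribution is a set of three lower bounds. The first shows that restarts, even with a long pilot run, cannot match the anchored sampler on a class of multimodal targets. The second shows that $O(\log n)$ is optimal among black-box schemes. The third applies to all samplers that are exact for every target, and shows that on thin convex bodies they must pay repeatedly for information they already have. Earlier complexity results concern, for example, one draw from scratch (Chewi et al., 2022) or approximate sampling with a learned preconditioner (Hird et al., 2026). We know of no earlier lower bound on the price of exact invariance for a sampler with memory.

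Several ingredients are known. Random windows are used by Neal (2003), Titsias and Papaspiliopoulos (2018) and Lee et al. (2021). The independence of the discarded increments is an analogue of the theorem of Burke (1956), and is related to the permutation view of Neal (2012). Our binary tree is the one used for leave-one-out computations by Joulani et al. (2015). The aim of hiding the past from a memory is that of history-independent data structures (Naor and Teague, 2001).

Section 2 introduces the anchored algorithms and their guarantees. Section 3 applies them within Gibbs sampling. Section 4 studies the limits of exact adaptation, and Section 5 concludes. All proofs are in Appendix A.

## 2 Anchored Adaptive Metropolis

### 2.1 Windows and memories

All spaces are standard Borel and all maps are measurable. Let $\pi$ be the target on $\mathcal X$. Let $G$ be an abelian group with a nonnegative, symmetric and subadditive length $|\cdot|$. A map $\phi:\mathcal X\to G$ gives the part of the state that the adaptation has to follow.

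Iteration $t$ uses an independent *window* $\xi_t\sim\nu_t$ and the point $u_t=\phi(x_{t-1})+\xi_t$. Denote by $\pi_t(\cdot|u)$ the conditional law of $x$ given $\phi(x)+\xi=u$, when $(x,\xi)\sim\pi\otimes\nu_t$. The state is updated by a Markov kernel $K_t(u_t,S)$ that depends on a *memory* $S$, for instance a support set or a local covariance matrix. We require only that

$$K_t(u,S)\text{ leaves }\pi_t(\cdot|u)\text{ invariant, for all }u\text{ and }S.\tag{1}$$

This form includes the following samplers.

- *Random walk Metropolis.* Take $\phi(x)=x\in\mathbb R^D$, propose $x'=u-\xi'$ with $\xi'\sim\nu_t$, and accept with probability $\min\{1,\pi(x')/\pi(x)\}$. This gives all Gaussian random walk proposals. For a general symmetric increment $\eta_t$, condition on $\eta_t$, let $\nu_t$ be uniform on $\{0,\eta_t\}$, and propose the other point of $\{u,u-\eta_t\}$.
- *Gibbs sampling on $\mathbb Z_q^L$.* Let $\nu_t$ be uniform on the multiples of one coordinate vector.
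- *Metropolis within Gibbs.* If $x=(y,z)$ and $\phi(x)=y$, a random walk step for $y$ can be combined with any invariant update of $z$ given $y$.

An adaptation rule consists of two procedures. $\mathrm{Build}(a)$ returns a memory located at $a\in G$ and costs at most $n$, an integer with $n\ge2$. $\mathrm{Move}(S,a,a')$ turns a copy of a memory located at $a$ into one located at $a'$, and costs at most $1+|a'-a|$. Both may evaluate the target and use fresh random numbers, but they receive no other input. The *cost of adaptation* counts these calls only.

The *restart sampler* uses $\mathrm{Build}(u_t)$ at iteration $t$. It is exact and costs up to $n$ per iteration. The cheap alternative $S_t=\mathrm{Move}(S_{t-1},u_{t-1},u_t)$ is not exact in general, because $u_{t-1}$ is informative about $x_{t-1}$ given $u_t$.

We call the windows *$h$-bounded* if $\mathbb E|\xi_t|\le h$ for all $t$. We call them *$h$-diffusive* if every sum of $j$ consecutive windows has mean length at most $h\sqrt j$. For example, i.i.d. centred Gaussian windows are diffusive for any norm, with $h=\mathbb E|\xi_1|$. So are independent centred Euclidean windows with $\mathbb E|\xi_t|^2\le h^2$.

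### 2.2 The anchored sampler

Algorithm 1 runs in epochs of $N=2^m$ iterations, where $m=\lceil\log_2n\rceil$. A *block* is a dyadic subinterval of $\{1,\dots,N\}$. Its *parent* is the block of twice its length that contains it.

**Algorithm 1. Anchored Adaptive Metropolis (one epoch)**

Draw $\xi_1,\dots,\xi_N$. For $t=1,\dots,N$:

1. **Anchors:** For each block $I$ that begins at $t$, set $a_I=\phi(x_{t-1})+\sum_{s\in I}\xi_s$.
2. **Memories:** Take these blocks from longest to shortest. Set $S_I=\mathrm{Build}(a_I)$ if $I$ is the whole epoch. Otherwise set $S_I=\mathrm{Move}(S_{I'},a_{I'},a_I)$, where $I'$ is the parent of $I$.
3. **Metropolis step:** Update $x_{t-1}$ to $x_t$ with $K_t(u_t,S_{\{t\}})$, where $u_t=a_{\{t\}}$.

Only $m+1$ memories are needed at a time. Define the *discarded increment* $\zeta_t=u_t-\phi(x_t)$. Since $\phi(x_t)+\zeta_t=\phi(x_{t-1})+\xi_t$, every block $I$ containing $t$ satisfies

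$$a_I=u_t+\sum_{s\in I,\,s<t}\zeta_s+\sum_{s\in I,\,s>t}\xi_s.\tag{2}$$

Each anchor was computed from an earlier state. Nevertheless, (2) and the next theorem show that it says no more about the current state than $u_t$ does.

**Theorem 1.** *Let $x_0\sim\pi$. For every target, every adaptation rule and all kernels satisfying (1), Algorithm 1 has*

$$(x_t,\zeta_1,\dots,\zeta_t,\xi_{t+1},\dots,\xi_N)\sim\pi\otimes\nu_1\otimes\cdots\otimes\nu_N,\qquad 0\le t\le N.$$

*In particular, $x_t\sim\pi$ at every iteration of every epoch.*

**Theorem 2.** *(a) If $x_0\sim\pi$, the mean cost of adaptation per iteration over an epoch is at most $3+3.5h$ for $h$-diffusive windows, and at most $3+h\lceil\log_2n\rceil$ for $h$-bounded windows.*

*(b) Suppose there are sets $\mathcal G(a)$ of memories such that $\mathrm{Build}(a)\in\mathcal G(a)$, and $\mathrm{Move}(S,a,a')\in\mathcal G(a')$ whenever $S\in\mathcal G(a)$. Suppose also that $K_t(u,S)$ is the same kernel for all $S\in\mathcal G(u)$. Then, from any initial law, the sequence $(x_t)$ has the same law under Algorithm 1 as under the restart sampler.*

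The hypothesis of part (b) asks the rule to work at the anchors, which may lie in regions of low probability. If it fails there, efficiency may suffer, but invariance does not.

**Remark.** Stationarity is not needed for the logarithmic cost. We have $|\zeta_t|\le|\xi_t|+|\phi(x_t)-\phi(x_{t-1})|$. Hence, if the windows are $h$-bounded and the jumps have mean length at most $\delta$, the proof of part (a) gives the bound $3+(h+\delta)\lceil\log_2n\rceil$ from any start.

### 2.3 The randomized anchored sampler

Many adaptation rules keep the proposal good without reproducing the same kernel. Algorithm 2 is designed for this case. Here $\nu_t=\nu$ and $K_t=K$ do not depend on $t$.

Fix integers $1=N_0<N_1<\dots<N_m$ and probabilities $1=r_0\ge r_1\ge\dots\ge r_m>0$. The extended state consists of $x$, windows $\xi_1,\dots,\xi_{N_m}$ and memories $S_0,\dots,S_m$. The anchors are $a_k=\phi(x)+\xi_1+\dots+\xi_{N_k}$. Let $\Pi$ be the law under which $x\sim\pi$, the windows are i.i.d. with law $\nu$ and independent of $x$, and

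$$S_m=\mathrm{Build}(a_m),\qquad S_k=\mathrm{Move}(S_{k+1},a_{k+1},a_k),\quad k<m.\tag{3}$$

Given $x_0$, the windows and memories are initialized in this way.

**Algorithm 2. Randomized Anchored Metropolis (one iteration)**

1. **Choice of a level:** Draw $J\in\{0,\dots,m\}$ with $P(J\ge k)=r_k$.
2. **Refreshment:** If $J<m$, apply a uniform random permutation to the first $N_{J+1}$ windows. If $J=m$, redraw all windows. Then regenerate $S_J,\dots,S_0$ by (3).
3. **Metropolis step:** With $u=a_0$, update $x$ to $x'$ using $K(u,S_0)$, and replace $\xi_1$ by $u-\phi(x')$.

Given an integer $b\ge1$, we use the following parameters for $k\ge1$:

- for diffusive windows, $m=\lceil\log_3n\rceil$, $N_k=b4^k$ and $r_k=3^{-k}$;
- for bounded windows, $m=\lceil\log_2n\rceil$, $N_k=bm2^k$ and $r_k=2^{-k}$.

We compare Algorithm 2 with an *ideal sampler*, which draws a fresh window and applies a kernel $K^*(u)$. Write $\mathcal E_{u,S}$ and $\mathcal E_u^*$ for the Dirichlet forms of $K(u,S)$ and $K^*(u)$ on $L^2(\pi(\cdot|u))$. Write $v(f)$ and $v^*(f)$ for the stationary asymptotic variances of the averages of $f(x_t)$ under the two samplers.

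**Theorem 3.** *(a) For every target, every adaptation rule and all kernels satisfying (1), Algorithm 2 leaves $\Pi$ invariant. Its mean stationary cost of adaptation per iteration is at most $3+6h\sqrt b$ for $h$-diffusive windows, and at most $3+2bh\lceil\log_2n\rceil^2$ for $h$-bounded windows.*

*(b) Let all $K(u,S)$ and $K^*(u)$ be reversible for $\pi(\cdot|u)$. Suppose that $\mathcal E_{u,S}\ge\lambda\mathcal E_u^*$ on a set $\mathcal G$ of pairs $(u,S)$, with $\lambda>0$, and that $\Pi\{(a_0,S_0)\notin\mathcal G\mid a_0\}\le p<1$ almost surely. Then, for all $f\in L^2(\pi)$,*

$$v(f)+\operatorname{Var}_\pi f\le\left(\frac{\lambda^{-1}+12pn}{1-p}+\frac{12}b\right)\big(v^*(f)+\operatorname{Var}_\pi f\big).\tag{4}$$

If the adapted kernels are always as good as the ideal ones, then $\lambda=1$ and $p=0$. For diffusive windows the factor in (4) can then be made $1+\varepsilon$ at cost $O(1+h/\sqrt\varepsilon)$, for $0<\varepsilon\le1$ and any $n$.

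## 3 Support points within Gibbs sampling

Let $\pi(y,z)$ be an unnormalized density on $\mathbb R^D\times[0,n]$, extended by zero for other $z$. We have in mind a conditional of $z$ with a few modes of width about one, whose unknown positions depend on $y$. Take $\phi(y,z)=y$, any norm on $\mathbb R^D$, and i.i.d. nondegenerate centred Gaussian windows of mean length $h$. The memory is a support set $S\subset\{0,\dots,n\}$.

**Algorithm 3. Anchored Metropolis within Gibbs**

Run Algorithm 1 with the following components.

1. **Build$(a)$:** Return $\{s\in\{0,\dots,n\}:\pi(a,s)>0\}$.
2. **Move$(S,a,a')$:** Go from $a$ to $a'$ in $\lceil|a'-a|\rceil$ equal steps. At each new point $a''$, replace $S$ by the set of integers $s$ within distance 3 of $S$ that have $\pi(a'',s)>0$.
3. **Kernel $K(u,S)$ at $(y,z)$:**

   3.1 Set $S'=\mathrm{Move}(S,u,y)$. Update $z$ by an independence Metropolis step whose proposal is proportional to $\tilde q(z')=\sum_{s\in S'}\pi(y,s)\mathbf 1\{|z'-s|\le3\}$. Skip this step if $\tilde q\equiv0$.

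   3.2 Propose $y'=u-\xi'$ with $\xi'\sim\nu$, and accept with probability $\min\{1,\pi(y',z)/\pi(y,z)\}$.

Let $\mathcal C(M,\beta)$ be the class of targets $\pi=w_1+\dots+w_M$, with $w_i\ge0$, for which there are 1-Lipschitz functions $c_i:\mathbb R^D\to[2,n-2]$ such that, for all $y$,

$$w_i(y,z)=0\ \text{ if }|z-c_i(y)|>2,\qquad 0<\sup_{z'}w_i(y,z')\le\beta\,w_i(y,z)\ \text{ if }|z-c_i(y)|\le1.$$

The modes may cross, and their weights may vary arbitrarily with $y$. The algorithm knows neither $M$ nor $\beta$.

**Theorem 4.** *Algorithm 3 leaves every target density on $\mathbb R^D\times[0,n]$ invariant at every iteration. For a target in $\mathcal C(M,\beta)$ it makes, in stationarity, at most $55M(1+h)$ evaluations per iteration on average, and the transition kernel of step 3.1 is bounded below by $\pi(\cdot|y)/(15\beta^2)$.*

Thus $z$ is redrawn from its full conditional with a probability, and at a cost, that do not depend on $n$. The next theorem shows that the restart rule cannot achieve this, even when its initial support points come from a very long pilot run.

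**Theorem 5.** *Let $n\ge8$ and let the norm be Euclidean. Consider a sampler that first makes at most $T$ evaluations without seeing the state. Suppose that, for every target in $\mathcal C(2,1)$ and every outcome of this pilot phase, it then performs a $\pi$-invariant transition with at most $k$ evaluations. There is a target in $\mathcal C(2,1)$, with two disjoint modes of equal mass, on which a transition from an independent state $x\sim\pi$ changes mode with probability at most*

$$\frac{2(k+1)}{n-7}+2^{1-D}T.$$

For $T\le2^D/n$, a mode change therefore costs order $n$ evaluations. On the same targets Algorithm 3 changes mode with probability at least $1/30$ per iteration, at a mean cost of at most $110(1+h)$ evaluations.

## 4 Limits of exact adaptation

### 4.1 The logarithm is necessary

A *schedule* is any rule, possibly randomized, that decides which calls of Build and Move to make and hands iteration $t$ a memory located at $u_t$. It may store any number of memories and may see all windows and all past states. It does not inspect the memories or the kernels, and its calls are charged $n$ and $1+|a'-a|$. A schedule is *valid* if $x_0\sim\pi$ implies $x_t\sim\pi$ for all $t$, for every adaptation rule and all kernels satisfying (1).

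**Theorem 6.** *Let $\mathcal X=G=\mathbb Z_2^L$ with the Hamming length, let $\phi$ be the identity and let $\pi$ be uniform. Let $\nu_t$ be uniform on $\{0,e_t\}$ for $t=1,\dots,L$. On a sweep of exact Gibbs updates, every valid schedule has mean cost at least $\frac14\log n$ per iteration.*

Algorithm 1 is a valid schedule and costs at most $3+\frac12\lceil\log_2n\rceil$ per iteration when $N$ divides $L$. Its order is therefore optimal.

### 4.2 Thin convex bodies

We now drop windows and adaptation rules altogether. A *general sampler* is a randomized algorithm with unlimited memory. It receives only $x_0$, evaluates the indicator of a set $A\subset\mathbb R^d$, and outputs $x_1,x_2,\dots$. It is *exact* if, for every bounded Borel set $A$ of positive volume, each $x_t$ is uniform on $A$ whenever $x_0$ is.

A *needle* is the convex set of points within distance one of a segment $[c-Re,c+Re]$, where $e$ is a unit vector. A random needle has $c$ uniform in the ball $B(0,R)$ and $e$ independent and uniform on the sphere.

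**Theorem 7.** *Let $d\ge2$, $R\ge2$, $r\ge18$ and $Q,k\ge0$. Run an exact general sampler on a random needle from a uniform $x_0$, and fix $t$. Let $E$ be the event that $|x_t-x_0|>2r$, that at most $Q$ evaluations precede $x_t$, and that at most $k$ of them lie within distance $2r$ of $x_t$. Then*

$$P(E)\le24\,(Q+1)\,2^k\,(18/r)^{d-1}.$$

Take $r=18\sqrt R$ and $\Gamma=R^{(d-1)/8}$, and consider a run with at most $\Gamma$ iterations and $\Gamma$ evaluations. By a union bound, with probability at least $1-48/\Gamma$, every state farther than $2r$ from $x_0$ has more than $\frac{d-1}8\log_2R$ evaluations within distance $2r$ of it.

The needle has room for order $\sqrt R$ disjoint neighbourhoods of this size, and the sampler pays in each one that it visits, even after it has learned the axis. There is no conflict with Section 2, since Build would have to find the needle from an anchor outside it. The theorem concerns exactness at finite times, and does not exclude asymptotically valid adaptation.

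## 5 Conclusions

For samplers with additive windows, a memory can follow the chain without diminishing adaptation and without bias. If it can be transported at linear cost, its stationary cost per iteration is bounded for diffusive windows and logarithmic in the cost of a restart for bounded windows. The logarithm cannot be removed by a black-box schedule. Our efficiency guarantees need a rule that also works away from the path of the chain, and the example of thin convex bodies shows that exact reuse can be impossible without further assumptions.

The results are theoretical, and we have not studied numerical performance. Hamiltonian dynamics and noncommuting moves, for which (2) has no evident analogue, remain open.

## A Proofs

**Proof of Theorem 1:** Represent each call of Build or Move as a function of its arguments and of an independent uniform variable attached to its block. Condition on all these uniform variables.

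The claim holds at $t=0$. Assume it at $t-1$, and put $W=(\zeta_1,\dots,\zeta_{t-1},\xi_{t+1},\dots,\xi_N)$. Then $(x_{t-1},\xi_t)\sim\pi\otimes\nu_t$ is independent of $W$. Hence $x_{t-1}$ has conditional law $\pi_t(\cdot|u_t)$ given $(u_t,W)$.

The memory $S_{\{t\}}$ is a function of the anchors of the blocks containing $t$. By (2), it is a function of $(u_t,W)$. By (1), the conditional law of $x_t$ given $(u_t,W)$ is again $\pi_t(\cdot|u_t)$. Thus $(x_t,u_t,W)$ has the law of $(x_{t-1},u_t,W)$. Applying the map $(x,u,w)\mapsto(x,u-\phi(x),w)$ shows that $(x_t,\zeta_t,W)$ has the law of $(x_{t-1},\xi_t,W)$, which is the claim at $t$. Each new epoch uses fresh windows and memories, so the argument repeats. □

**Proof of Theorem 2:** (a) Let a block $I$ have left half $I_1$ and right half $I_2$. By (2),

$$a_I-a_{I_1}=\sum_{s\in I_2}\xi_s,\qquad a_I-a_{I_2}=\sum_{s\in I_1}\zeta_s.$$

By Theorem 1, the last sum has the law of $\sum_{s\in I_1}\xi_s$. Let $\ell(j)$ bound the mean length of a sum of $j$ consecutive windows. An epoch has one call of Build, and one call of Move for each of the $N2^{-k}$ blocks of length $2^k$, $0\le k<m$. The mean cost per iteration is therefore at most

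$$\frac nN+\sum_{k=0}^{m-1}2^{-k}\big(1+\ell(2^k)\big)\le3+\sum_{k=0}^{m-1}2^{-k}\ell(2^k).$$

For $\ell(j)=h\sqrt j$ the last sum is at most $h/(1-2^{-1/2})\le3.5h$. For $\ell(j)=hj$ it equals $hm$.

(b) By induction down the tree, $S_I\in\mathcal G(a_I)$ for every block. Iteration $t$ therefore applies the same kernel as the restart sampler, and this kernel depends only on $u_t$. In particular, $x_0,\dots,x_{t-1}$ are independent of $\xi_t,\dots,\xi_N$, so drawing the windows in advance does not change the law of the chain. □

**Proof of Theorem 3:** *Invariance and cost.* Let $\mathcal F_0$ be the full $\sigma$-field of the extended state, and let $\mathcal F_{m+1}=\sigma(x)$. For $1\le k\le m$, let $\mathcal F_k$ be generated by $x$, the unordered collection of the first $N_k$ windows, the remaining windows, and $S_k,\dots,S_m$. These $\sigma$-fields decrease with $k$.

The anchors $a_k,\dots,a_m$ are symmetric in the first $N_k$ windows. Hence, given $\mathcal F_k$, the order of those windows is uniform and the lower memories follow (3). Step 2 is thus a draw from $\Pi$ conditioned on $\mathcal F_{J+1}$, and it preserves $\Pi$.

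For step 3, use the coordinates $(x,u,W)$, where $W=(\xi_2,\dots,\xi_{N_m},S_0,\dots,S_m)$. Since $a_k=u+\xi_2+\dots+\xi_{N_k}$, the variables $x$ and $W$ are conditionally independent given $u$. Step 3 fixes $(u,W)$, so it preserves $\Pi$ by (1).

The memory $S_k$ is regenerated with probability $r_k$. Given $J$, the windows after step 2 are i.i.d. with law $\nu$. With $\ell$ as in the previous proof, the mean cost is at most

$$r_mn+\sum_{k<m}r_k\big(1+\ell(N_{k+1})\big).$$

Substituting the two choices of parameters gives part (a). For both choices we also have

$$\Lambda:=\sum_{k=1}^m\frac1{N_kr_k}\le\frac3b,\qquad\frac1{r_m}\le3n.\tag{5}$$

*Reduction to Dirichlet forms.* Work in $L^2(\Pi)$. Let $P_k$ be conditional expectation given $\mathcal F_k$, and let $\Delta_k=P_k-P_{k+1}$ for $0\le k\le m$. The $\Delta_k$ are mutually orthogonal projections, and the operator of steps 1 and 2 is

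$$\mathbf R=P_{m+1}+\sum_{k=0}^m(1-r_k)\Delta_k.$$

The operator $\mathbf K$ of step 3 is self-adjoint under the hypotheses of (b). Let $f=f(x)$ have mean zero. Since $\mathbf R^{1/2}f=f$, its autocovariances are $\langle f,(\mathbf R\mathbf K)^tf\rangle=\langle f,\mathbf T^tf\rangle$, where $\mathbf T=\mathbf R^{1/2}\mathbf K\mathbf R^{1/2}$ is a self-adjoint contraction.

If $\mu_f$ is the spectral measure of $f$ for $\mathbf T$, then $v(f)=\int\frac{1+s}{1-s}\mu_f(ds)$, possibly infinite (Kipnis and Varadhan, 1986). Equivalently,

$$v(f)+\|f\|^2=2\sup_F\{2\langle f,F\rangle-\mathcal D(F)\},\qquad\mathcal D(F)=\langle F,(I-\mathbf T)F\rangle.\tag{6}$$

The ideal sampler is $\pi$-reversible with Dirichlet form $\mathcal E^*(g)=\mathbb E\,\mathcal E_u^*(g)$, and it satisfies the analogous formula. Let $C$ be the factor in (4), and put $g=P_{m+1}F$. Since $\langle f,F\rangle=\langle f,g\rangle$, formula (6) reduces part (b) to

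$$\mathcal E^*(g)\le C\,\mathcal D(F).\tag{7}$$

*Proof of (7).* Put $\tilde F=\mathbf R^{1/2}F$, so that $P_{m+1}\tilde F=g$. Then $\mathcal D(F)=\mathcal D_1+\mathcal D_2$, where

$$\mathcal D_1=\sum_{k=0}^mr_k\|\Delta_kF\|^2,\qquad\mathcal D_2=\mathbb E\,\mathcal E_{u,S_0}\big(\tilde F(\cdot,u,W)\big).$$

Let $w=\mathbf 1_{\mathcal G}(u,S_0)/\Pi(\mathcal G|u)$. Given $(x,u)$, it has mean one and variance at most $p/(1-p)$. Define $\bar F=\mathbb E[w\tilde F\,|\,x,u]$. The conditional law of $W$ given $(x,u)$ does not depend on $x$, so convexity of $\mathcal E_u^*$ gives

$$\mathbb E\,\mathcal E_u^*\big(\bar F(\cdot,u)\big)\le\mathbb E\big[w\,\mathcal E_u^*(\tilde F(\cdot,u,W))\big]\le\frac{\mathcal D_2}{\lambda(1-p)}.\tag{8}$$

Write $\bar F-g=H+H'$, where

$$H=\mathbb E[\tilde F\,|\,x,u]-g,\qquad H'=\mathbb E[(w-1)(\tilde F-g)\,|\,x,u].$$

By the Cauchy–Schwarz inequality,

$$\|H'\|^2\le\frac p{1-p}\|\tilde F-g\|^2\le\frac{p\,\mathcal D_1}{(1-p)r_m}.$$

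Next, $H$ is a function of $(x,\xi_1)$ with mean zero given $x$. Hence $P_kH=N_k^{-1}\sum_{i\le N_k}H(x,\xi_i)$ and $\|P_kH\|^2=\|H\|^2/N_k$ for $1\le k\le m$. This is an elementary case of the correlation bound of Dembo et al. (2001). As $\Delta_0\tilde F=0$ and $P_{m+1}H=0$,

$$\|H\|^2=\langle H,\tilde F\rangle=\sum_{k=1}^m\langle\Delta_kH,\Delta_k\tilde F\rangle\le\|H\|\sum_{k=1}^m\frac{\|\Delta_kF\|}{\sqrt{N_k}}\le\|H\|\sqrt{\Lambda\mathcal D_1}.$$

A Dirichlet form is at most twice the squared norm. Using (5), we obtain

$$\mathbb E\,\mathcal E_u^*(\bar F-g)\le4\|H\|^2+4\|H'\|^2\le\left(\frac{12}b+\frac{12pn}{1-p}\right)\mathcal D_1.\tag{9}$$

By the triangle inequality, $\mathcal E^*(g)^{1/2}$ is at most the sum of the square roots of (8) and (9). The Cauchy–Schwarz inequality then gives (7). □

**Proof of Theorem 4:** The law $\pi(\cdot|u)$ has density proportional to $\pi(y,z)\nu(u-y)$. Step 3.1 preserves the conditional of $z$ given $y$. Step 3.2 is an independence Metropolis step for the conditional of $y$ given $(z,u)$. So (1) holds, and Theorem 1 gives invariance.

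Now let $\pi\in\mathcal C(M,\beta)$ and write $S(a)=\mathrm{Build}(a)$. This set has at most $5M$ points, and it contains an integer $s_i$ nearest to $c_i(a)$ for each $i$. If $|a''-a|\le1$ and $s\in S(a'')$, then $|s-c_i(a)|\le3$ for some $i$. Thus $|s-s_i|\le3.5$, and $|s-s_i|\le3$ because both are integers. It follows that Move takes $S(a)$ to $S(a')$. Each of its steps evaluates only integers within distance 5 of one of the previous centres, of which there are at most $11M$.

Measure cost in units of $11M$ evaluations. By Theorem 2, adaptation costs at most $3+3.5h$ units per iteration. The call of Move in step 3.1 costs at most $1+h$ units on average. The remaining evaluations number at most $5M+3$, which is less than one unit. The total is at most $5(1+h)$ units.

Finally, fix $y$, take $s_i$ nearest to $c_i(y)$, and put $p_i=\sup_zw_i(y,z)$. Then

$$\tilde q(z)\ge\sum_iw_i(y,s_i)\mathbf 1\{|z-s_i|\le3\}\ge\frac{\pi(y,z)}\beta,\qquad\int\tilde q\le30\sum_ip_i\le15\beta\int\pi(y,z)\,dz.$$

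The normalized proposal therefore satisfies $q\ge\pi(\cdot|y)/(15\beta^2)$. The density of an accepted move from $z$ to $z'$ is $\min\{q(z'),\pi(z'|y)q(z)/\pi(z|y)\}$, which has the same lower bound. □

**Proof of Theorem 5:** We may assume $k+1\le n$. We construct a random target and bound the average probability of a mode change.

Put $\tau=2(n-7)$ and $\ell=2\tau(D+1)^2$. Let $\chi$ be a 1-Lipschitz triangular wave with period $\tau$ and range $[5,n-2]$. For $j=0,\dots,D$, let grid $j$ be the partition of $\mathbb R^D$ into cubes of side $\ell$, shifted by $j\ell/(D+1)$ in every coordinate. Give all cells of all grids independent labels, uniform on $[0,\tau)$.

Let $\omega_j(y)$ be the label of the cell of grid $j$ containing $y$, and let $\rho_j(y)$ be the distance from $y$ to the boundary of that cell. Define

$$\psi_j(y)=\min\Big\{1,\frac{2(D+1)\rho_j(y)}\ell\Big\},\qquad c(y)=\chi\Big(\sum_{j=0}^D\psi_j(y)\omega_j(y)\Big).$$

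Each summand is $1/(D+1)$-Lipschitz, so $c$ is 1-Lipschitz. Each coordinate of $y$ is closer than $\ell/(2(D+1))$ to the cell boundaries of at most one grid. Some $\psi_j(y)$ therefore equals one. Consequently $c(y)$ is uniform on $[5,n-2]$, and it depends only on the cells containing $y$.

Let $g$ be the $\mathcal N(0,(4n\ell)^2I_D)$ density, and set

$$\pi(y,z)=g(y)\big(\mathbf 1\{|z-2|\le1\}+\mathbf 1\{|z-c(y)|\le1\}\big).$$

This target belongs to $\mathcal C(2,1)$.

Let $U_j$ be the set of $y$ within sup-norm distance $j\ell$ of the $y$-component of a pilot evaluation. Condition on the pilot record and on the labels of the cells meeting $U_0$. The other labels remain independent and uniform. Condition also on a starting state in the first mode, which gives no information about the labels.

Count the output as evaluation number $k+1$. Consider a simulated run in which evaluation $j$ is answered correctly if its $y$-component lies in $U_j$, and otherwise as if the second mode were absent. The location of evaluation $j$ in this run depends only on labels of cells meeting $U_{j-1}$. If it lies outside $U_j$, none of its own cells meets $U_{j-1}$. Its answer is then false with probability at most $2/(n-7)$.

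If no answer is false, the real and simulated runs agree, and an output in the second mode has its $y$-component in $U_{k+1}$. Now remove the conditioning on the starting state. By invariance, the output has its $y$-component in $U_{k+1}$ with probability at most $T(2n\ell)^D\sup g\le T2^{-D}$. The probability of starting in the first mode and ending in the second is therefore at most $(k+1)/(n-7)+T2^{-D}$.

By invariance, the reverse transition has the same probability. The stated bound thus holds on average over the labels, and hence for some target. □

**Proof of Theorem 6:** Let $b_t$ and $b_t'$ be the values of bit $t$ before and after iteration $t$. Let $\gamma_t$ be the list of locations of the calls, from Build onwards, that produced the memory used at iteration $t$.

We first show that $b_t$ is independent of $\gamma_t$. Fix a set $A$ of lists. Let every memory record its list, and change $K_t$ so that it flips bit $t$ if $\gamma_t\in A$ and does nothing otherwise. This kernel satisfies (1), and the change does not affect the joint law of $(\gamma_t,b_t)$. Validity requires the updated bit to be fair, so

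$$P(\gamma_t\in A,\,b_t=0)=P(\gamma_t\in A,\,b_t=1).$$

In the run with exact Gibbs updates, $b_t$ and $b'_t$ are therefore independent fair bits given $\gamma_t$.

Represent the calls by a forest whose vertices have locations in $G$. A call of Build is a path of $n$ vertices at one location. A call of Move is a path of $1+|a'-a|$ new vertices, attached to the last vertex of its input. These vertices go from $a$ to $a'$, flipping the differing bits in increasing order. The number of vertices equals the total cost, and the locations of adjacent vertices differ in at most one bit.

Let $v_{t,0}$ be the last vertex of the memory used at iteration $t$, and let $v_{t,j}$ be its $j$-th ancestor, for $j<n$. Call a vertex *wrong at $s$* if $b_s=b'_s$ and bit $s$ of its location differs from this value. The location of $v_{t,j}$ is a function of $\gamma_t$, so $v_{t,j}$ is wrong at $t$ with probability $1/4$.

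Let $w(v)$ be the number of coordinates at which $v$ is wrong. The point $u_t$ can be wrong only at $t$, so $w(v_{t,j})\le j+1$. It follows that

$$\sum_{t=1}^L\sum_{j=0}^{n-1}\frac{\mathbf 1\{v_{t,j}\text{ is wrong at }t\}}{j+1}\le\sum_v\ \sum_{t:\,v\text{ is wrong at }t}\frac1{w(v)}\le\text{total cost}.$$

The left side has mean $\frac L4\sum_{j=1}^nj^{-1}\ge\frac L4\log n$. □

**Proof of Theorem 7:** We superimpose many needles near one point. If $E$ were likely, together they would send more mass to that point than exactness permits.

Let $V$ be the volume of a needle and $\kappa$ that of the unit ball. Let $\mu$ be the measure on needles under which $c$ has Lebesgue measure and $e$ is uniform. For a needle $C$ and $z\in\mathbb R^d$, put

$$\Psi(C,z)=\int_CP_x^C\big(E,\ x_t\in B(z,1)\big)\,dx,$$

where $P_x^C$ refers to the run on $C$ from $x$. By exactness, $\Psi(C,z)=0$ unless $C$ meets $B(z,1)$.

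Fix $z$. The needles meeting $B(z,1)$ have $\mu$-measure $V'\le2^dV$. Let $\mu_z$ be the normalized restriction of $\mu$ to them. Under $\mu_z$ the direction $e$ is still uniform. If such a needle contains a point $x\notin B(z,r)$, the angle $\alpha$ between its axis and $x-z$ satisfies $\sin\alpha\le3/r$. The density of $\sin\alpha$ is proportional to $s^{d-2}(1-s^2)^{-1/2}$ on $[0,1]$, and rescaling gives $P(\sin\alpha\le s)\le s^{d-1}$. Hence

$$\mu_z\{C:x\in C\}\le\delta:=(3/r)^{d-1}\qquad\text{for }x\notin B(z,r).\tag{10}$$

Let $M=1+\lfloor1/(2(Q+1)\delta)\rfloor$, and draw $C_1,\dots,C_M$ independently from $\mu_z$. Independently, let $\Omega$ contain each dyadic cube of side $2^{-j}$ with probability $1/2$, with independent choices for different cubes. Define the bounded Borel set

$$A=\Big(\bigcup_iC_i\setminus B(z,r)\Big)\cup\big(\Omega\cap B(z,r)\big).$$

Fix $i$, $C_i$, a starting point $x\in C_i$ and the random seed of the sampler. Suppose that the run on $C_i$ satisfies $E$ and has $x_t\in B(z,1)$. Then $x\notin B(z,r)$, and at most $k$ evaluations lie in $B(z,r)$. The run on $A$ is identical up to time $t$ if both of the following events occur:

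(i) neither $x$ nor any evaluation outside $B(z,r)$ belongs to another needle;

(ii) $\Omega$ agrees with $C_i$ at the evaluations inside $B(z,r)$.

These events are independent. By (10), the first has probability at least $1-(M-1)(Q+1)\delta\ge1/2$. The second has probability at least $2^{-k}$ once the cubes separate the distinct evaluation points.

Under (i), the point $x$ belongs to $A$ and to no other needle. Each pair of a starting point and a seed is therefore counted for at most one index $i$. On the other hand, exactness gives

$$\int_AP_x^A\big(x_t\in B(z,1)\big)\,dx=\operatorname{vol}\big(A\cap B(z,1)\big)\le\kappa,$$

and this also holds trivially if $A$ has volume zero. Taking expectations and letting $j\to\infty$, monotone convergence yields $M2^{-k-1}\int\Psi(C,z)\,\mu_z(dC)\le\kappa$. Since $M\ge1/(2(Q+1)\delta)$,

$$\int\Psi(C,z)\,\mu(dC)\le2^{d+k+2}(Q+1)\,\delta\,\kappa V.\tag{11}$$

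Finally, $\int\Psi(C,z)\,dz=\kappa\int_CP_x^C(E)\,dx$, and for $|c|\le R$ only $z\in B(0,3R)$ contribute. Integrating (11) over this ball and dividing by $\kappa V\operatorname{vol}B(0,R)$ gives

$$P(E)\le3^d\,2^{d+k+2}(Q+1)(3/r)^{d-1}=24\,(Q+1)\,2^k(18/r)^{d-1}.\qquad\square$$
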